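# STRONG LOCAL CONVERGENCE OF ADAPTIVE REGULARIZED METHODS WITH PARTIAL JACOBIAN INFORMATION UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellavia and Morini proved that the adaptive quadratic and cubic regularization methods for nonlinear least-squares, ARQ and ARC, converge Q-quadratically to a zero-residual limit point near which the Jacobian is Lipschitz continuous and an error bound holds. They require unrestricted access to the Jacobian and two-sided bounds on the regularization parameter. Under the same assumptions on the problem, and with only the lower bound on the parameter, we extend their theorem to iterations that see only part of the Jacobian. Such iterations are regularized in a norm built from earlier residuals and gradients. For ARQ the part may be any projection of the Jacobian that retains the gradient of the objective. For ARC it is either the gradient or the whole Jacobian. Convergence is then Q-superlinear, with R-order at least the root $t_\ell>1$ of $t^\ell=t^{\ell-1}+1$, where $\ell$ is the rank of the Jacobian at the limit and need not be known. ARQ remains Q-quadratic if it is given the gradient and $\ell$ rows that are linearly independent at the limit. We also prove that no deterministic method evaluating the residual and the gradient at one point per iteration can guarantee an order above $t_\ell$.

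**Keywords:** Nonlinear least-squares problems, regularized models, error bound condition, Jacobian-free methods, optimal order of convergence.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|F(x)\|^2, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and the set $\mathcal S$ of its zeros is nonempty. The dimensions $m$ and $n$ are arbitrary and the zeros need not be isolated.

Two adaptive regularized methods for (1.1) are of interest here. ARQ adds a quadratic term to the norm of the linearized residual [3, 15], and ARC adds a cubic term to the Gauss-Newton model [6, 10]. Bellavia and Morini [4, Corollaries 4.6, 4.7, 5.3, 5.4] proved that both converge Q-quadratically to a limit point $x^*\in\mathcal S$ if, near $x^*$, the Jacobian $J$ is Lipschitz continuous and $\|F\|$ provides an error bound. They assume sufficiently accurate steps and regularization parameters in a fixed interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$.

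Their theorem parallels results for the Levenberg-Marquardt method [2, 9, 21]. Related work treats Hölder conditions [1], cubic regularization of general objectives [18], reuse of a Jacobian for several steps [8], and Jacobians estimated by interpolation [22]. These analyses rely on repeated access to a whole Jacobian or Hessian, or to an accurate approximation of it. Quasi-Newton theory does not readily remove this requirement: at degenerate solutions the Dennis-Moré condition need not imply superlinear convergence [13].

We show that fast convergence under the error bound survives when most of the Jacobian is never computed. Iteration $k$ uses only $P_kJ(x_k)$, where $P_k$ is an orthogonal projector whose range contains $F(x_k)$. If $P_k=I$, the iteration is the one in [4]. If $P_k$ has rank one, the only derivative needed is the gradient of $f$. For ARQ we allow any such projectors, and for ARC any mixture of these two extremes. Let $\ell=\operatorname{rank}J(x^*)$, and let $t_\ell>1$ solve

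$$t^\ell=t^{\ell-1}+1. \tag{1.2}$$

Thus $t_1=2$, $t_2\approx1.618$ and $t_3\approx1.466$. Under the assumptions of [4] on $F$ and $x^*$, and with $\sigma_k\ge\sigma_{\min}$ enforced by the algorithm, Theorem 4.6 gives the following.

* The regularization parameters are bounded above, so this need not be assumed.
* Convergence is Q-quadratic whenever the $P_k$ are uniformly injective on the range of $J(x^*)$. The case $P_k=I$ contains the four corollaries of [4] cited above.
* Without that condition, convergence is still Q-superlinear, with R-order at least $t_\ell$.

Theorem 5.1 shows that $t_\ell$ is the best order that a deterministic method can guarantee from one residual and its gradient per iteration. For $\ell\ge2$ this is less than 2 per iteration, but it is a gain per derivative computed. Assembling a general Jacobian takes $\min\{m,n\}\ge\ell$ matrix-vector products and yields order 2. By contrast, $\ell$ gradient iterations take $\ell$ products and $\ell$ residuals, and yield order $t_\ell^\ell=t_\ell/(t_\ell-1)$. This is about $2.62$, $3.15$ and $6.06$ for $\ell=2,3,10$, and it is unbounded in $\ell$.

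The closest earlier results known to us are the following. Charisopoulos and Davis [7] give a bundle method for sharp functions. Applied to $\|F\|$, it obtains a quadratic reduction from about $n$ gradients, that is, order about $2^{1/n}$ per evaluation. Griewank, Schlenkrich and Walther [11] show that an adjoint Broyden method attains the classical secant order $t_{n+1}$ (see [16]) for square nonsingular systems. For $n\ge2$, the order $t_\ell$ exceeds both, even when $\ell=n$. Themelis and Patrinos [20] obtain superlinear convergence with Broyden directions under an error bound, for fixed points of nonexpansive maps and assuming that the directions are bounded by a multiple of the residual.

Several of our tools have classical antecedents. The gradient iteration is a damped Polyak step [17] in a variable metric, in the spirit of Shor's space dilation [19]. Keeping old linearizations is the idea behind [7]. The determinant argument in §3 is of a type familiar from recursive least-squares [12]. The lower bound uses the resisting-oracle technique [5, 14].

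Section 2 presents the algorithms and the assumptions. Section 3 proves an order estimate for abstract sequences, which §4 applies to ARQ and ARC. The lower bound is in §5, and §6 concludes.

**Notations.** Norms without a subscript are Euclidean. We write $g=J^TF$ for the gradient of $f$, and $F_k,J_k,g_k$ for values at $x_k$. We set $r_k=\|F_k\|$. The closed ball with center $y$ and radius $\epsilon$ is $B_\epsilon(y)$, and $d(x,\mathcal S)$ is the distance from $x$ to $\mathcal S$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on iteration indices.

## 2. Adaptive regularized algorithms with partial Jacobians

At iteration $k$ an orthogonal projector $P_k$ of $\mathbb R^m$ with $P_kF_k=F_k$ is chosen by any rule. Computing $P_kJ_k$ takes $\operatorname{rank}P_k$ products of the form $J_k^Tv$. We call the iteration *full* if $P_k=I$. We call it a *gradient iteration* if $P_k=F_kF_k^T/r_k^2$, in which case $P_kJ_k=F_kg_k^T/r_k^2$.

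Let $y_0=x_0$, and let $y_{j+1}=x_j+p_j$ be the trial points, whether accepted or not. With each we store

$$u_j=\frac{F(y_j)}{\|F(y_j)\|},\qquad h_j=\frac{g(y_j)}{\|F(y_j)\|}=J(y_j)^Tu_j .$$

For $0\le j\le k$ define

$$a_{kj}=h_j-(P_kJ_k)^Tu_j,\qquad \delta_{kj}=(j+1)(1+\|h_j\|)\big(r_k+\|y_j-x_k\|\big). \tag{2.1}$$

The number $a_{kj}^Tp$ estimates the component along $u_j$ of the unavailable vector $(I-P_k)J_kp$, and $\delta_{kj}$ reflects the accuracy of the estimate. Set $D_k=I$ in a full iteration, and otherwise

$$D_k=I+\sum_{j=0}^k\frac{a_{kj}a_{kj}^T}{\delta_{kj}^2}. \tag{2.2}$$

Put $\|p\|_k=(p^TD_kp)^{1/2}$, so that $\|p\|_k\ge\|p\|$. The models are

$$m_k^Q(p)=\|F_k+P_kJ_kp\|+\sigma_k\|p\|_k^2, \tag{2.3}$$

$$m_k^C(p)=\tfrac12\|F_k+P_kJ_kp\|^2+\tfrac13\sigma_k\|p\|_k^3. \tag{2.4}$$

Both are strictly convex. To treat them together, let $(m_k,\phi,q)$ stand for $(m_k^Q,\|F\|,2)$ in ARQ and for $(m_k^C,f,3)$ in ARC.

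**Algorithm 2.1: $k$th iteration of ARQ and ARC with partial Jacobians**

The constants satisfy $0<\eta_1<\eta_2<1$, $1<\gamma_1\le\gamma_2$, $\kappa\ge0$ and $\sigma_{\min}>0$. The point $x_k$ and the parameter $\sigma_k\ge\sigma_{\min}$ are given.

*Step 1.* Choose $P_k$. Find $p_k$ such that

$$m_k(p_k)\le\min_{\tau\ge0}m_k(-\tau D_k^{-1}g_k), \tag{2.5}$$

$$\|\xi_k\|\le\kappa\,\sigma_kr_k^{q-1}\quad\text{for some }\xi_k\in\partial m_k(p_k). \tag{2.6}$$

*Step 2.* Evaluate $F$ and $g$ at $y_{k+1}=x_k+p_k$, and set

$$\rho_k=\frac{\phi(x_k)-\phi(y_{k+1})}{m_k(0)-m_k(p_k)}.$$

*Step 3.* Set $x_{k+1}=y_{k+1}$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

*Step 4.* Choose

$$\sigma_{k+1}\in\begin{cases}[\sigma_{\min},\sigma_k]&\text{if }\rho_k\ge\eta_2\quad\text{(very successful)},\\ [\sigma_k,\gamma_1\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases}$$

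The exact minimizer of $m_k$ satisfies (2.5) and (2.6). The algorithm stops if it meets a zero of $F$ or if $g_k=0$, and we consider runs that do not stop. Then the denominator of $\rho_k$ is positive and $\{r_k\}$ is nonincreasing.

If all iterations are full, the stored vectors are never used and we recover the methods of [4]. In §4.3 we check that the inexact steps allowed there satisfy (2.6) near $x^*$, which is the only place where (2.6) is used.

### 2.1. The error bound condition

Our assumptions on the problem are those of [4].

**ASSUMPTION 2.1.** *The map $F$ is continuously differentiable and $x^*\in\mathcal S$. There are positive $\epsilon,L,\alpha$ such that $J$ is $L$-Lipschitz on $B_{2\epsilon}(x^*)$ and*

$$d(x,\mathcal S)\le\alpha\|F(x)\|\quad\text{for all }x\in B_\epsilon(x^*).$$

Reduce $\epsilon$ so that $L\alpha\epsilon\le1$, and let $\kappa_J>0$ bound $\|J\|$ on $B_{2\epsilon}(x^*)$. Take $x\in B_\epsilon(x^*)$, put $r=\|F(x)\|$, and let $x+\bar p$ be a nearest point of $\mathcal S$. Then $\|\bar p\|\le\epsilon$, and Taylor's theorem gives

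$$\|\bar p\|\le\alpha r,\qquad \|F(x)+J(x)\bar p\|\le\tfrac L2\|\bar p\|^2\le\tfrac12\min\{r,\,L\alpha^2r^2\}. \tag{2.7}$$

Since $-g(x)^T\bar p=r^2-F(x)^T(F(x)+J(x)\bar p)$, it follows that

$$-g(x)^T\bar p\ge\tfrac12r^2,\qquad \|F(x)\|\le2\alpha\|g(x)\|. \tag{2.8}$$

## 3. Order of convergence of a sequence

We shall see that each new residual has small inner products with the earlier ones. The next theorem converts this property into an order of convergence. It needs no linear independence assumption.

**THEOREM 3.1.** *Let $\{\varphi_k\}_{k\ge k_1}$ be nonzero vectors in a Euclidean space of dimension $\ell\ge1$. Suppose that $\|\varphi_{k+1}\|/\|\varphi_k\|\to0$ and that, for some $\Gamma>0$,*

$$|\varphi_j^T\varphi_{k+1}|\le\Gamma(j+1)\|\varphi_j\|^2\|\varphi_k\|\quad\text{for }k_1\le j\le k. \tag{3.1}$$

*Then $\|\varphi_k\|\le\exp(-c\,t_\ell^k)$ for some $c>0$ and all large $k$.*

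*Proof.* Increase $k_1$ so that $\|\varphi_{k_1}\|\le1$ and $\|\varphi_{k+1}\|\le\|\varphi_k\|/2$ for $k\ge k_1$. Define

$$b_j=\frac{\varphi_j}{(j+1)^2\|\varphi_j\|^2},\qquad M_k=I+\sum_{j=k_1}^kb_jb_j^T.$$

By (3.1), $|b_j^T\varphi_{k+1}|\le\Gamma\|\varphi_k\|/(j+1)$. Hence

$$\varphi_{k+1}^TM_k\varphi_{k+1}\le(1+2\Gamma^2)\|\varphi_k\|^2.$$

The Cauchy-Schwarz inequality gives $\|\varphi\|^4\le(\varphi^TM_k\varphi)(\varphi^TM_k^{-1}\varphi)$ for every $\varphi$. Therefore

$$\frac{\det M_{k+1}}{\det M_k}=1+b_{k+1}^TM_k^{-1}b_{k+1}\ge\frac1{(1+2\Gamma^2)(k+2)^4\|\varphi_k\|^2}. \tag{3.2}$$

By the Cauchy-Binet formula, $\det M_k$ is the sum of the Gram determinants of all subfamilies of $b_{k_1},\dots,b_k$ with at most $\ell$ members, the empty family contributing 1. By Hadamard's inequality, each term is at most the product of the corresponding numbers $(j+1)^{-4}\|\varphi_j\|^{-2}$. The factors $\|\varphi_j\|^{-2}$ are increasing and at least 1. Thus, for $k\ge k_1+\ell$,

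$$\det M_k\le\prod_{j\ge0}\big(1+(j+1)^{-4}\big)\prod_{j=k-\ell+1}^k\|\varphi_j\|^{-2}. \tag{3.3}$$

Put $\beta_j=-\log\|\varphi_j\|$. Multiplying the inequalities (3.2) and comparing with (3.3), we get

$$\sum_{j=k_1}^{k-1}\beta_j-O(k\log k)\le\sum_{j=k-\ell+1}^k\beta_j .$$

So $\beta_k\ge\sum_{j=k_1}^{k-\ell}\beta_j-k^{3/2}$ for large $k$.

Let $T_k=\sum_{j=k_1}^k\beta_j-2k^{3/2}$. For large $k$,

$$\beta_k\ge T_k-T_{k-1}\ge T_{k-\ell}+2(k-\ell)^{3/2}-k^{3/2}-3k^{1/2}\ge T_{k-\ell}.$$

Moreover $T_k\to\infty$, because $\beta_j\ge(j-k_1)\log2$. Starting from $\ell$ consecutive positive values, induction with $T_k\ge T_{k-1}+T_{k-\ell}$ and (1.2) gives $T_k\ge c\,t_\ell^k$. The conclusion follows from $\beta_k\ge T_{k-\ell}$. ∎

## 4. Strong local convergence with partial Jacobians

Throughout this section, $\{x_k\}$ is generated by Algorithm 2.1 and has a limit point $x^*$ satisfying Assumption 2.1. For ARC, every iteration is either full or a gradient iteration. We write

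$$R_k=F_k+P_kJ_kp_k,\qquad z_k=(I-P_k)J_kp_k,\qquad s_k=\frac{(g_k^TD_k^{-1}g_k)^{1/2}}{r_k}.$$

The vectors $R_k$ and $z_k$ are orthogonal. If $x_k,y_{k+1}\in B_{2\epsilon}(x^*)$, then

$$\|F(y_{k+1})-R_k-z_k\|\le\tfrac L2\|p_k\|^2. \tag{4.1}$$

### 4.1. Estimates for the step

The constants in this subsection are independent of $\sigma_k$, of $P_k$ and of the stored points. We first show that, although $D_k$ may be very large, the step $\bar p_k$ from $x_k$ to a nearest solution remains short in the norm $\|\cdot\|_k$.

**LEMMA 4.1.** *If $x_k\in B_\epsilon(x^*)$, then*

$$\|\bar p_k\|_k\le Cr_k,\qquad c\le s_k\le\kappa_J, \tag{4.2}$$

$$|u_j^Tz_k|\le C\delta_{kj}\|p_k\|_k\quad\text{for }0\le j\le k. \tag{4.3}$$

*Proof.* If $y_j\in B_{2\epsilon}(x^*)$, then $\|h_j-J_k^Tu_j\|\le L\|y_j-x_k\|$. Otherwise $\|y_j-x_k\|\ge\epsilon$ and $\|h_j-J_k^Tu_j\|\le\|h_j\|+\kappa_J$. In both cases (2.1) gives, for every $p$,

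$$|a_{kj}^Tp-u_j^T(I-P_k)J_kp|=|(h_j-J_k^Tu_j)^Tp|\le\frac{C\delta_{kj}}{j+1}\|p\|. \tag{4.4}$$

In a full iteration $z_k=0$. In any other iteration $|a_{kj}^Tp_k|\le\delta_{kj}\|p_k\|_k$ by (2.2). So (4.3) follows from (4.4).

Since $(I-P_k)F_k=0$, (2.7) gives $\|(I-P_k)J_k\bar p_k\|\le Cr_k^2$. Using (4.4) and $\delta_{kj}\ge(j+1)r_k$, we obtain

$$|a_{kj}^T\bar p_k|/\delta_{kj}\le Cr_k/(j+1).$$

Summing the squares proves $\|\bar p_k\|_k\le Cr_k$.

Finally, (2.8) gives $r_k^2/2\le-g_k^T\bar p_k\le r_ks_k\|\bar p_k\|_k$, so $s_k\ge c$. The bound $s_k\le\kappa_J$ follows from $D_k\succeq I$. ∎

The natural length scale of the step is

$$\Delta_k=r_k\min\big\{1,(\sigma_kr_k)^{-1/(q-1)}\big\}.$$

**LEMMA 4.2.** *There is $\psi\in(0,\epsilon]$ such that, if $x_k\in B_\psi(x^*)$, then $y_{k+1}\in B_\epsilon(x^*)$ and*

$$\|p_k\|_k\le C\Delta_k, \tag{4.5}$$

$$m_k(0)-m_k(p_k)\ge c\,r_k^{q-2}\Delta_k, \tag{4.6}$$

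$$\|R_k\|\le C\sigma_kr_k^2. \tag{4.7}$$

*Proof.* Let $x_k\in B_\epsilon(x^*)$. We have $F_k+P_kJ_k\bar p_k=P_k(F_k+J_k\bar p_k)$. Hence (2.7), (4.2) and $\sigma_k\ge\sigma_{\min}$ give $m_k(\bar p_k)\le C\sigma_kr_k^q$. By convexity and (2.6),

$$\tfrac13\sigma_k\|p_k\|_k^q\le m_k(p_k)\le m_k(\bar p_k)+\xi_k^T(p_k-\bar p_k)\le C\sigma_k\big(r_k^q+r_k^{q-1}\|p_k\|_k\big).$$

It follows that

$$\|p_k\|_k\le Cr_k,\qquad m_k(p_k)\le C\sigma_kr_k^q. \tag{4.8}$$

In particular $y_{k+1}\in B_\epsilon(x^*)$ if $\psi$ is small.

The first term of $m_k(p)$ is at least $m_k(0)-\kappa_Jr_k^{q-2}\|p\|$. So $m_k(p_k)\le m_k(0)$ implies

$$\sigma_k\|p_k\|_k^{q-1}\le3\kappa_Jr_k^{q-2}. \tag{4.9}$$

Together with (4.8), this proves (4.5).

Let $e_k=-D_k^{-1}g_k/(r_ks_k)$. Then $\|e_k\|_k=1$ and $F_k^TP_kJ_ke_k=g_k^Te_k=-r_ks_k$. For $0\le\tau\le r_ks_k/\kappa_J^2$ we get $\|F_k+\tau P_kJ_ke_k\|^2\le r_k^2-\tau r_ks_k$. For either model this yields

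$$m_k(0)-m_k(\tau e_k)\ge\tfrac12\tau r_k^{q-2}s_k-\sigma_k\tau^q.$$

Take $\tau$ to be a sufficiently small fixed multiple of $\Delta_k$. Since $s_k\ge c$ and $\sigma_k\Delta_k^{q-1}\le r_k^{q-2}$, condition (2.5) gives (4.6).

For ARQ, (4.7) is contained in (4.8). For ARC there are two cases.

In a gradient iteration the first term of the model is $\frac12(r_k+g_k^Tp/r_k)^2$, so the minimizer is a positive multiple $\tau e_k$. By (2.5) it equals $p_k$. Stationarity in $\tau$ reads $(r_k-\tau s_k)s_k=\sigma_k\tau^2$. Hence $\|R_k\|=\sigma_k\tau^2/s_k\le C\sigma_kr_k^2$.

In a full iteration $\xi_k=J_k^TR_k+\sigma_k\|p_k\|p_k$, so $\|J_k^TR_k\|\le C\sigma_kr_k^2$. We also have $F(y_{k+1})=R_k+O(r_k^2)$, $R_k=O(r_k)$ and $J(y_{k+1})=J_k+O(r_k)$. Thus $\|g(y_{k+1})\|\le C\sigma_kr_k^2$. Now (2.8) at $y_{k+1}$ and (4.1) give (4.7). ∎

The next lemma shows that, near $x^*$, only $z_k$ can prevent an iteration from being very successful.

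**LEMMA 4.3.** *If $x_k\in B_\psi(x^*)$, then*

$$1-\rho_k\le C\big(\|z_k\|/r_k+r_k\big). \tag{4.10}$$

*Proof.* By (4.6), it suffices to show that

$$\phi(y_{k+1})-m_k(p_k)\le Cr_k^{q-2}\Delta_k\big(\|z_k\|/r_k+r_k\big).$$

We use $\|z_k\|\le\kappa_J\|p_k\|\le C\Delta_k\le Cr_k$. For ARC, (4.1) and orthogonality give

$$f(y_{k+1})-m_k(p_k)\le\tfrac12\|z_k\|^2+Cr_k\|p_k\|^2,$$

which is enough. For ARQ they give

$$\|F(y_{k+1})\|-m_k(p_k)\le\Big[\big(\|R_k\|^2+\|z_k\|^2\big)^{1/2}-\|R_k\|\Big]+\tfrac L2\|p_k\|^2.$$

If $\|p_k\|\le r_k/(2\kappa_J)$, then $\|R_k\|\ge r_k/2$ and the bracket is at most $\|z_k\|^2/r_k$. Otherwise $\Delta_k\ge cr_k$ by (4.5), and the bracket is at most $\|z_k\|$. In both cases it is at most $C\Delta_k\|z_k\|/r_k$. ∎

### 4.2. Very successful iterations and rate of convergence

We begin with convergence and a crude rate. The first part is a standard path-length argument; see, for example, [18].

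**LEMMA 4.4.** *The sequence $\{x_k\}$ converges to $x^*$, and $kr_k\to0$. For all large $k$,*

$$cr_k\le\|x_k-x^*\|\le Cr_k. \tag{4.11}$$

*Proof.* Since $\{r_k\}$ is monotone and $x^*$ is a limit point, $r_k\to0$. If $x_k\in B_\psi(x^*)$ and the step is accepted, (4.6) gives

$$r_k-r_{k+1}\ge c\Delta_k. \tag{4.12}$$

For ARC we have used $r_k-r_{k+1}\ge(f(x_k)-f(x_{k+1}))/r_k$. By (4.5), there is $C_1$ such that

$$\|x_{k+1}-x_k\|\le C_1(r_k-r_{k+1})\quad\text{whenever }x_k\in B_\psi(x^*).$$

Choose $k_0$ with $\|x_{k_0}-x^*\|+C_1r_{k_0}\le\psi$. By induction all later iterates lie in $B_\psi(x^*)$, and the path from $x_k$ onwards has length at most $C_1r_k$. Hence $x_k\to x^*$ and the upper bound in (4.11) holds. The lower bound follows from $r_k\le\kappa_J\|x_k-x^*\|$.

If $k$ is large and iteration $k$ is not very successful, then $\|z_k\|\ge cr_k$ by (4.10). By (4.5) this forces $\Delta_k\ge cr_k$, that is, $\sigma_kr_k\le C$. Such an iteration multiplies $\sigma_k$ by at most $\gamma_2$, and the other iterations do not increase $\sigma_kr_k$. So $\{\sigma_kr_k\}$ is bounded.

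Consequently $\Delta_k\ge cr_k$ for all large $k$, and by (4.12) each accepted step reduces $r_k$ by a fixed factor. During consecutive rejections at a residual norm $r$, the parameter grows geometrically within $[\sigma_{\min},C/r]$. The value $r$ therefore occurs at most $C(1+|\log r|)\le Cr^{-1/2}$ times. Thus $\sum_kr_k<\infty$, and monotonicity gives $kr_k\to0$. ∎

**LEMMA 4.5.** *We have $\|z_k\|/r_k\to0$.*

*Proof.* For large $j$, (4.5) and (4.11) give $\|y_j-x^*\|\le Cr_{j-1}$, and $\|h_j\|\le\kappa_J$. Hence $\delta_{kj}\le C(j+1)r_{j-1}$ for all $k\ge j$. By (4.3) and (4.5),

$$|u_j^Tz_k|\le C(j+1)r_{j-1}\,r_k\quad\text{for }k\ge j. \tag{4.13}$$

Suppose that $\|z_k\|\ge\zeta r_k$ for some $\zeta>0$ and all $k$ in an infinite set $K$. By (4.1) and $R_k^Tz_k=0$,

$$F(y_{k+1})^Tz_k\ge\|z_k\|\big(\|z_k\|-Cr_k^2\big).$$

Also $\|F(y_{k+1})\|\le Cr_k$. So there is $c_1>0$ such that $u_{k+1}^Tz_k\ge c_1\|z_k\|$ for large $k\in K$.

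On the other hand, (4.13) and Lemma 4.4 give $|u_{i+1}^Tz_k|\le\frac12c_1\|z_k\|$ whenever $i$ is large, $k\in K$ and $k>i$. It follows that $\|u_{k+1}-u_{i+1}\|\ge c_1/2$ for all large $i<k$ in $K$. This contradicts the compactness of the unit sphere of $\mathbb R^m$. ∎

Let $\mathcal R$ be the range of $J(x^*)$ and $\ell=\dim\mathcal R$. By (2.8), $\|J_k\|\ge1/(2\alpha)$ for large $k$, so $\ell\ge1$. Define

$$\theta_k=\min\{\|P_kw\|:\ w\in\mathcal R,\ \|w\|=1\}.$$

We can now prove the main result.

**THEOREM 4.6.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1, with a limit point $x^*$ satisfying Assumption 2.1. For ARC, suppose that every iteration is either full or a gradient iteration. Let $\ell=\operatorname{rank}J(x^*)$. Then:*

*i) All but finitely many iterations are very successful, $\{\sigma_k\}$ is bounded, and $x_k\to x^*$ Q-superlinearly.*

*ii) For all large $k$,*

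$$\theta_k\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2.$$

*In particular, convergence is Q-quadratic if $\liminf_k\theta_k>0$.*

*iii) Whatever the values of $\theta_k$, we have $\|x_k-x^*\|\le\exp(-c\,t_\ell^k)$ for all large $k$.*

*Proof.* By Lemmas 4.3 and 4.5, $\rho_k\ge\eta_2$ for large $k$. So $\{\sigma_k\}$ is eventually nonincreasing, and $y_k=x_k$ for large $k$. Then (4.1), (4.5) and (4.7) give

$$\|F_{k+1}-z_k\|\le Cr_k^2. \tag{4.14}$$

Lemma 4.5 yields $r_{k+1}/r_k\to0$, and (4.11) completes the proof of i).

Let $\varphi_k$ be the orthogonal projection of $F_k$ onto $\mathcal R$. By (4.11), $F_k=J(x^*)(x_k-x^*)+O(r_k^2)$. Hence, for large $k$,

$$\|F_k-\varphi_k\|\le Cr_k^2,\qquad r_k/2\le\|\varphi_k\|\le r_k. \tag{4.15}$$

Since $P_kz_k=0$, (4.14) and (4.15) give

$$\theta_k\|\varphi_{k+1}\|\le\|P_k\varphi_{k+1}\|\le Cr_k^2.$$

With (4.11) and (4.15), this proves ii).

For large $j$ and $k\ge j$ we now have $y_j=x_j$, $u_j=F_j/r_j$ and $\delta_{kj}\le C(j+1)r_j$. By (4.3), (4.5) and (4.14),

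$$|F_j^TF_{k+1}|\le r_j\big(|u_j^Tz_k|+Cr_k^2\big)\le C(j+1)r_j^2r_k.$$

Moreover $\varphi_j^T\varphi_{k+1}=F_j^TF_{k+1}-(F_j-\varphi_j)^TF_{k+1}$. By (4.15), the sequence $\{\varphi_k\}\subset\mathcal R$ satisfies the hypotheses of Theorem 3.1. That theorem and (4.11) give iii). ∎

The condition $\liminf\theta_k>0$ holds in each of the following cases.

* All iterations are full. Then $\theta_k=1$, and we obtain the theorem of [4] without its assumption $\sigma_k\le\sigma_{\max}$.
* The range of every $P_k$ contains the coordinate vectors of $\ell$ fixed rows that are linearly independent in $J(x^*)$. The projection onto those coordinates is injective on $\mathcal R$. So these rows and the gradient suffice for Q-quadratic convergence of ARQ.
* The rank is $\ell=1$. Then $\theta_k\to1$ by (4.15) and $P_kF_k=F_k$. So both methods are Q-quadratic with gradient iterations alone.

### 4.3. Computation of the step

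A gradient iteration needs one solve with $D_k$. The minimizer is $p_k=-\tau D_k^{-1}g_k/(r_ks_k)$. For ARQ, $\tau=\min\{r_k/s_k,\,s_k/(2\sigma_k)\}$. For ARC, $\tau$ is the positive root of $\sigma_k\tau^2+s_k^2\tau=r_ks_k$. For other projectors, the change of variable $p\mapsto D_k^{1/2}p$ reduces the subproblem to the form treated in [3].

It remains to check that, in full iterations near $x^*$, the two kinds of inexact step in [4] satisfy (2.6) with a fixed $\kappa$. Condition (2.5) is imposed in [4] as well.

Let $p(\lambda)$ be the minimum-norm solution of $(J_k^TJ_k+\lambda I)p=-g_k$, and put $R(\lambda)=F_k+J_kp(\lambda)$. By [4, Lemma 2.2], the exact minimizer is $p(\lambda^*)$, where $\lambda^*=2\sigma_k\|R(\lambda^*)\|$ for ARQ and $\lambda^*=\sigma_k\|p(\lambda^*)\|$ for ARC.

The steps of [4, §4] are $p(\lambda)$ with $\lambda^*/T\le\lambda\le T\lambda^*$, for a fixed $T\ge1$. If $\lambda^*=0$, the step is exact. Otherwise the singular value decomposition, together with (4.8) for the exact minimizer, gives

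$$\|p(\lambda)\|\le T\|p(\lambda^*)\|\le Cr_k,\qquad \|R(\lambda)\|\ge\|R(\lambda^*)\|/T.$$

The gradient of the model at $p(\lambda)$ is $(2\sigma_k-\lambda/\|R(\lambda)\|)p(\lambda)$ for ARQ and $(\sigma_k\|p(\lambda)\|-\lambda)p(\lambda)$ for ARC. Its norm is therefore at most $C\sigma_kr_k^{q-1}$.

The subspace steps of [4, §5] satisfy $\|\nabla m_k(p_k)\|\le Cr_k^{3/2}$ for ARQ and $\|\nabla m_k(p_k)\|\le C\|p_k\|r_k^{3/2}$ for ARC. Inequality (4.9), whose proof does not use (2.6), gives $\|p_k\|\le Cr_k^{1/2}$ for ARC. So (2.6) holds in both cases.

## 5. Optimality of the order

A *deterministic gradient method* starts from a given point $y_0$ and chooses $y_{k+1}$ as an arbitrary function of the vectors $F(y_j)$ and $g(y_j)$, $0\le j\le k$. A method that stops is regarded as repeating its last point. Algorithm 2.1 is such a method when it uses only gradient iterations and a fixed rule in Step 4.

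**THEOREM 5.1.** *Let $1\le\ell\le\min\{m,n\}$ and $\delta>0$. For every deterministic gradient method there is a map $F:\mathbb R^n\to\mathbb R^m$ with the following properties. Its Jacobian is 1-Lipschitz and has rank $\ell$ everywhere, $d(x,\mathcal S)\le2\|F(x)\|$ for all $x$, and $d(y_0,\mathcal S)\le\delta$. The points generated satisfy*

$$d(y_k,\mathcal S)\ge\exp(-C\,t_\ell^k)\quad\text{for all }k\ge0.$$

*Proof.* It suffices to treat $m=n=\ell$, since we can append unused variables and zero components. We construct maps $F^{k+1}=\Phi_k\circ F^k$, where $\Phi_k$ leaves the answers already given unchanged.

Fix a smooth $\chi:\mathbb R^\ell\to[0,1]$ that equals 1 on $B_{1/2}(0)$ and has support in the open unit ball. Let $\mu_k=\mu2^{-k}$, with $\mu\in(0,1)$ to be fixed below. Set $\omega_0=\min\{\delta/2,2^{-\ell}\}$ and $\omega_j=2^{-j}\omega_0$ for $1-\ell\le j<0$. For $k\ge0$ define

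$$\nu_k=\omega_{k-\ell+1},\qquad \omega_{k+1}=\tfrac12\mu_k\nu_k\omega_k. \tag{5.1}$$

Then $\omega_k\le\nu_k\le1$ and $\nu_{k+1}\le\nu_k/2$.

At stage $k$, the map $F^k$ reproduces all residuals and gradients given at $y_0,\dots,y_k$. Write $\varphi_j=F^k(y_j)$. We maintain a set $I_k$ of indices in $[\max\{0,k-\ell+2\},k]$ and a vector $w_k$ with $\|w_k\|\le1$ such that, for $0\le j\le k$,

$$\|\varphi_j\|\ge\omega_j;\qquad w_k^T\varphi_j=\omega_k\ \text{ if }j\in I_k;\qquad \|\varphi_j\|\ge\nu_k\ \text{ if }j\notin I_k. \tag{5.2}$$

To start, take a unit vector $w_0$ and $F^0(x)=x-y_0+\omega_0w_0$. Let $I_0=\{0\}$ if $\ell\ge2$, and $I_0=\emptyset$ if $\ell=1$.

*The perturbation.* Replace $w_k$ by its projection onto the span of $\{\varphi_j:j\in I_k\}$, which preserves (5.2). This span has dimension at most $\ell-1$, so there is a unit vector $v$ orthogonal to it. Define

$$\Phi_k(z)=z\pm\mu_k\nu_k(\omega_k-w_k^Tz)\,\chi(z/\nu_k)\,v.$$

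If $j\notin I_k$, then $\Phi_k$ is the identity near $\varphi_j$. If $j\in I_k$, then $w_k^T\varphi_j=\omega_k$ and $v^T\varphi_j=0$. In both cases

$$\Phi_k(\varphi_j)=\varphi_j,\qquad \Phi_k'(\varphi_j)^T\varphi_j=\varphi_j.$$

By the chain rule, either sign preserves the residuals and gradients at $y_0,\dots,y_k$.

These answers determine $y_{k+1}$. Put $z=F^k(y_{k+1})$, and choose the sign so that $z^T(\Phi_k(z)-z)\ge0$. Answer at $y_{k+1}$ according to $F^{k+1}$, so that $\varphi_{k+1}=\Phi_k(z)$.

*The invariant.* Suppose first that $\|z\|\ge\nu_k/2$. Then $\|\varphi_{k+1}\|\ge\|z\|\ge\nu_{k+1}\ge\omega_{k+1}$. Put $w'=w_k$ and $I'=I_k$.

Suppose instead that $\|z\|<\nu_k/2$, and let $\beta=\omega_k-w_k^Tz$. Then

$$w_k^T\varphi_{k+1}=\omega_k-\beta,\qquad |v^T\varphi_{k+1}|\ge\mu_k\nu_k|\beta|.$$

Put $I'=I_k\cup\{k+1\}$ and $w'=w_k+\beta v/(v^T\varphi_{k+1})$, with $w'=w_k$ if $\beta=0$. Then $w'^T\varphi_j=\omega_k$ for all $j\in I'$, and

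$$\|w'\|\le1+\frac1{\mu_k\nu_k}\le\frac{\omega_k}{\omega_{k+1}}.$$

In particular $\|\varphi_{k+1}\|\ge\omega_{k+1}$.

In both cases set $w_{k+1}=(\omega_{k+1}/\omega_k)w'$ and $I_{k+1}=I'\setminus\{k-\ell+2\}$. A removed index $j$ satisfies $\|\varphi_j\|\ge\omega_j=\nu_{k+1}$. So (5.2) holds at stage $k+1$.

*The limit.* On the support of $\chi(\cdot/\nu_k)$ we have $|\omega_k-w_k^Tz|\le2\nu_k$. Hence $\Phi_k-\mathrm{id}$ and its first two derivatives are bounded by $C\mu_k$, where $C$ depends only on $\chi$. The Jacobians $J^k$ of $F^k$ therefore satisfy

$$\|J^{k+1}-J^k\|_\infty\le C\mu_k\|J^k\|_\infty,$$

$$\operatorname{Lip}(J^{k+1})\le(1+C\mu_k)\operatorname{Lip}(J^k)+C\mu_k\|J^k\|_\infty^2.$$

We have $J^0=I$ and $\sum_k\mu_k=2\mu$. So for small $\mu$ the maps $F^k$ and their Jacobians converge uniformly, and the limit $F$ satisfies $\|J-I\|\le1/2$ and $\operatorname{Lip}(J)\le1$. It reproduces all the answers. It has a unique zero $x^*$, and

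$$\tfrac12\|x-x^*\|\le\|F(x)\|\le\tfrac32\|x-x^*\|.$$

Thus $\|y_0-x^*\|\le2\omega_0\le\delta$ and $\|y_k-x^*\|\ge\frac23\omega_k$.

Finally, put $t=t_\ell$ and $A_k=t^{-k}\log(1/\omega_k)$. By (5.1),

$$A_{k+1}=t^{-1}A_k+t^{-\ell}A_{k-\ell+1}+t^{-k-1}\log(2/\mu_k).$$

Here $t^{-1}+t^{-\ell}=1$ by (1.2), and the last terms are summable in $k$. So $\{A_k\}$ is bounded, which proves the theorem. ∎

In particular, for $\ell\ge2$ no deterministic gradient method can guarantee quadratic convergence. Some condition on the projectors is therefore necessary for the Q-quadratic rate in Theorem 4.6 ii).

## 6. Conclusion

Near a zero-residual limit point with a Lipschitz Jacobian and an error bound, fast convergence of ARQ and ARC requires neither the whole Jacobian nor an assumed upper bound on the regularization parameter. With the regularization norm (2.2), residuals and gradients alone give Q-superlinear convergence with R-order at least $t_\ell$. This order depends only on the rank of the Jacobian at the limit, and it is optimal among deterministic gradient methods. The Q-quadratic theorem of [4] is the case in which all iterations are full.

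The optimality statement counts evaluations only, and the storage and arithmetic needed for (2.2) grow with the iteration number. We have not analyzed limited-memory versions, ARC with projectors of intermediate rank, or the best order attainable with several Jacobian products per iteration.
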